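\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\uh}{\hat u}
\newcommand{\xh}{\hat x}
\newcommand{\ut}{\hat u_\tau}
\newcommand{\utj}{\hat u_{\tau,j}}
\newcommand{\Htau}{H^*_\tau}
\newcommand{\Zs}{Z_{\mathrm{sp}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Elementary proof and corrected constant for the stationary phase approximation of the Bayesian lasso and elastic net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior distributions of the Bayesian lasso and elastic net are normalized by an integral whose exponent is not differentiable. A theorem of Michoel associates a unique saddle point with this integral, expresses the integral exactly around that point, and deduces a low-temperature approximation. Read as an asymptotic equivalence, the approximation is false, already for one predictor: a constant factor is missing. Here the theorem is proved with this factor restored, for all model parameters and all entire test functions for which the integral exists. The factor is explicit, and away from transition values of the penalty it equals $\sqrt{2\pi}/e$ per non-zero regression coefficient. The proof replaces the term-by-term analysis of a differential operator series by one application of dominated convergence. The approximation of posterior expectation values is unaffected.
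\end{abstract}

\section{Introduction}

The lasso \cite{tib} and the elastic net \cite{zou} estimate regression coefficients by minimizing a quadratic cost with an $\ell_1$ penalty. Their Bayesian versions \cite{park,hans} use the whole Gibbs distribution of this cost, and so involve its partition function. At low temperature one would like to evaluate the partition function by Laplace's method, but a sparse minimizer lies exactly where the penalty has no derivative.

Michoel \cite{mic} approached this problem in Fourier space, where the penalty turns into a smooth logarithmic barrier. Theorem~1 of \cite{mic} makes three assertions: the transformed exponent has a unique saddle point; the partition function has an exact expression around that point; and the Gaussian term of this expression is its leading asymptotic term. The argument for the third assertion expands the exponential of a temperature-dependent differential operator, and estimates each term using block matrix asymptotics and a count of multi-indices. We know of no other proof. One of these estimates is incorrect, and so is the conclusion that the ratio of the partition function to its approximation tends to one (Section~\ref{sec:ex}). The third assertion therefore cannot be proved as it stands. We prove the first two, and we prove the third with the correct limit of the ratio, which we determine in all cases.

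Our method is to return to the regression coefficients before lowering the temperature, after which a change of scale suffices. Several ingredients have earlier sources. The contour shift behind the exact expression is that of \cite{mic}, which also describes the limiting posterior as a product of Gaussian and Laplace distributions. The rescaling of the lasso Gibbs distribution at low temperature, with the division of coordinates used below, was studied by Dermoune, Ounaissi and Rahmania \cite{der}. Our bound on the saddle point is a form of the duality gap estimate for barrier methods \cite[Section~11.2]{boyd}, and its square-root scaling in degenerate cases is familiar from interior point theory \cite{mon}. In one dimension, saddle points that approach a singularity are treated in \cite{lee}, and the number $\sqrt{2\pi}/e$ is the classical Stirling factor in the saddle point approximation of an exponential density \cite{dan}. None of these results is assumed in the proof.

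\section{Analytic results}

Fix a symmetric positive definite matrix $C\in\R^{p\times p}$, a vector $w\in\R^p$ and $\mu>0$. The cost function and the partition function at inverse temperature $\tau>0$ are
\[
H(x)=x^\top Cx-2w^\top x+2\mu\|x\|_1,\qquad Z=\int_{\R^p}e^{-\tau H(x)}dx .
\]
For an entire function $Q$ on $\C^p$, the generalized partition function of \cite{mic} is
\begin{equation}\label{eq:ZQ}
Z[Q]=c_\tau\int_{\R^p}e^{-\tau(k-iw)^\top C^{-1}(k-iw)}Q(-ik)\prod_{j=1}^p\frac{\mu}{k_j^2+\mu^2}\,dk,
\qquad c_\tau=\frac1{(\pi\tau)^{p/2}\sqrt{\det C}} .
\end{equation}
Lemma~\ref{lem:coord} below shows that $Z[1]=Z$. On $\D=\{z\in\C^p\colon|\Re z_j|<\mu\text{ for all }j\}$ put
\[
\Htau(z)=(z-w)^\top C^{-1}(z-w)-\frac1\tau\sum_{j=1}^p\ln(\mu^2-z_j^2).
\]
A saddle point is a zero of $\nabla\Htau$. We use the norm $\|z\|_*=(\bar z^\top C^{-1}z)^{1/2}$, for which $\|u+ik\|_*^2=\|u\|_*^2+\|k\|_*^2$ when $u$ and $k$ are real.

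The missing constant is determined by the minimizer $\xh$ of $H$. With $\uh=w-C\xh$, the optimality condition $0\in\partial H(\xh)$ reads
\begin{equation}\label{eq:kkt}
|\uh_j|\le\mu,\qquad \uh_j\xh_j=\mu|\xh_j|\qquad\text{for all }j .
\end{equation}
Define the sets of non-zero and of transition coordinates, and their union,
\[
I=\{j\colon\xh_j\neq0\},\qquad T=\{j\colon\xh_j=0,\ |\uh_j|=\mu\},\qquad J=I\cup T .
\]
Reversing coordinate axes replaces $(C,w,Q(z))$ by $(SCS,Sw,Q(Sz))$ for a diagonal sign matrix $S$, and leaves the problem unchanged. We orient the axes so that all $\uh_j\ge0$. Then $\uh_j=\mu$ on $J$ and $\xh_j>0$ on $I$. Let $C_J$ be the principal submatrix of $C$ on $J$, and let $\xi$ be the minimizer, and only critical point, of the strictly convex function
\[
\phi(y)=\tfrac12y^\top C_Jy-\sum_{j\in T}\ln y_j\qquad\text{on}\qquad\K=\{y\in\R^J\colon y_j>0\text{ for }j\in T\}.
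\]
With $\Lambda$ the diagonal matrix with entries $(C_J\xi)_j^2$, set
\begin{equation}\label{eq:kappa}
\kappa=e^{-|I|-|T|/2}\sqrt{\det(C_J+\Lambda)}\int_\K e^{-\frac12y^\top C_Jy}\,dy\;>\;0,
\end{equation}
where determinants and integrals in dimension zero equal $1$. If $T=\emptyset$, then $\xi=0$, $\Lambda=0$ and $\K=\R^I$, so that
\[
\kappa=\bigl(\sqrt{2\pi}/e\bigr)^{|I|}.
\]

\begin{thm}\label{thm:main}
Let $Q$ be an entire function for which the integral \eqref{eq:ZQ} converges absolutely at some $\tau=\tau_0$, and hence at all larger $\tau$.
\begin{enumerate}
\item[(a)] For every $\tau>0$, $\Htau$ has exactly one saddle point $\ut$ in $\D$. It is real and solves
\begin{equation}\label{eq:saddle}
(\mu^2-u_j^2)[C^{-1}(w-u)]_j-\frac{u_j}\tau=0,\qquad j=1,\dots,p.
\end{equation}
\item[(b)] Let $D_\tau$ be diagonal with $(D_\tau)_{jj}=\tau(\mu^2-\utj^2)^2/(\mu^2+\utj^2)$, and define
\begin{align*}
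\Zs&=\Bigl(\frac\mu{\sqrt\tau}\Bigr)^p\frac{e^{\tau(w-\ut)^\top C^{-1}(w-\ut)}}{\sqrt{\det(C+D_\tau)}}\prod_{j=1}^p\frac1{\sqrt{\mu^2+\utj^2}},\\
\Delta_\tau&=\sum_{i,j=1}^p\bigl[\tau D_\tau(C+D_\tau)^{-1}C\bigr]_{ij}\frac{\partial^2}{\partial k_i\partial k_j},\\
R_\tau(z)&=\sum_{j=1}^p\sum_{m\ge3}\frac1m\Bigl[\frac1{(\mu-\utj)^m}+\frac{(-1)^m}{(\mu+\utj)^m}\Bigr]z_j^m .
\end{align*}
If $Q(z)=O(e^{a\|z\|_*^2})$ on $\D$ for some $a<\tau$, then
\begin{equation}\label{eq:exact}
Z[Q]=\Zs\,\exp\Bigl\{\frac1{4\tau^2}\Delta_\tau\Bigr\}e^{R_\tau(ik)}Q(\ut+ik)\Bigr|_{k=0}.
\end{equation}
Without a growth condition, \eqref{eq:exact} holds as $\tau\to\infty$ with error $O(e^{-L\tau})$ for every $L$, provided that $Q$ is replaced on the right by its Taylor polynomial $P_\tau$ of degree $\lfloor\tau\rfloor$ at $\uh$.
\item[(c)] As $\tau\to\infty$, $\ut\to\uh$ and
\begin{equation}\label{eq:approx}
Z[Q]=\Zs\bigl[\kappa\,Q(\ut)+o(1)\bigr].
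\end{equation}
In particular, $Z[Q]\sim\kappa\,\Zs\,Q(\ut)$ whenever $Q(\uh)\ne0$.
\end{enumerate}
\end{thm}

In \eqref{eq:exact}, $R_\tau$ is continued analytically to $\D-\ut$, and the operator exponential is the heat operator, that is, the Gaussian average from which it also arises in \cite{mic}:
\begin{equation}\label{eq:heat}
\exp\Bigl\{\frac1{4\tau^2}\Delta_\tau\Bigr\}F(k)\Bigr|_{k=0}=\frac1{\sqrt{\pi^p\det M}}\int_{\R^p}e^{-k^\top M^{-1}k}F(k)\,dk .
\end{equation}
Here $M=\tau^{-1}D_\tau(C+D_\tau)^{-1}C$ is the coefficient matrix of $\tau^{-2}\Delta_\tau$, so that $M^{-1}=\tau(C^{-1}+D_\tau^{-1})$.

Parts (a) and (b) are the first two assertions of \cite[Theorem~1]{mic}. The need for some truncation when $Q$ is general is noted in \cite[Appendix~B.2]{mic}, and (b) supplies a precise one. Part (c) replaces the third assertion, $Z[Q]\sim\Zs Q(\ut)$. The proof is in Appendices~\ref{app:fourier} and~\ref{app:proof}. It writes $Z[P_\tau]$ as an integral against $e^{-\tau H(x)}$, and rescales $x-\xh$ by $\tau^{-1/2}$ on $J$ and by $\tau^{-1}$ elsewhere. No estimate of $\Delta_\tau$ or $R_\tau$ is needed.

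Since $\kappa$ depends on neither $Q$ nor $\tau$, the approximation of \cite{mic} holds without correction in normalized form and on the logarithmic scale:
\begin{equation}\label{eq:cons}
\frac{Z[Q]}Z=Q(\ut)+o(1),\qquad\frac1\tau\ln Z=\frac1\tau\ln\Zs+O\Bigl(\frac1\tau\Bigr).
\end{equation}
For $Q(z)=[C^{-1}(w-z)]_j$, Lemma~\ref{lem:coord} identifies $Z[Q]/Z$ with the posterior mean of $x_j$. The posterior mean of $x$ is therefore $C^{-1}(w-\ut)+o(1)$.

\section{Examples with one predictor}\label{sec:ex}

The following examples show why each departure from the statement in \cite{mic} is needed. All have $p=1$ and $C=\mu=1$.

First we check the constant directly, without using part (c). Take $w=2$ and $Q=1$. Then
\[
Z=e^\tau\int_0^\infty e^{-\tau(x-1)^2}dx+\int_0^\infty e^{-\tau(x^2+6x)}dx\sim e^\tau\sqrt{\pi/\tau}.
\]
With $\ut=1-\epsilon$ and $0<\epsilon<2$, eq.~\eqref{eq:saddle} becomes $\tau\epsilon(2-\epsilon)(1+\epsilon)=1-\epsilon$. This gives in turn $\epsilon<1$, $\epsilon<1/\tau$ and $2\tau\epsilon\to1$. Hence $D_\tau\to0$ and $\tau(w-\ut)^2=\tau+1+o(1)$, so
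\[
\Zs\sim\frac{e^{\tau+1}}{\sqrt{2\tau}},\qquad\frac Z\Zs\to\frac{\sqrt{2\pi}}e\approx0.922 .
\]
The step that fails in \cite{mic} is Lemma~3 of Appendix~B.5, which bounds $R_\tau(z)/z^3$ by $O(\tau^2)$. In this example its value at $z=0$ is $\frac13[\epsilon^{-3}-(2-\epsilon)^{-3}]\sim\frac83\tau^3$. The Gaussian in \eqref{eq:heat} has width of order $1/\tau$, so the cubic term is of order one and cannot be discarded. The constant can also exceed one: at the transition value $w=1$ we have $\xi=\Lambda=1$ and $\kappa=\sqrt{\pi/e}\approx1.075$.

Next take $w=0$, so that $\ut=0$. For $Q(z)=z^2$ we have $Q(\ut)=0$ but $Z[Q]<0$. Thus the additive error in \eqref{eq:approx} cannot in general be made relative when $Q(\uh)=0$.

Still with $w=0$, take $Q=1$. The coefficient of $k^{2m}$ in $e^{R_\tau(ik)}=e^{k^2}/(1+k^2)$ tends to $1/e$ in modulus. If the operator exponential is expanded as a power series, its $m$th term therefore has modulus asymptotic to $(2m)!/[e\,m!\,(4+4\tau)^m]$ as $m\to\infty$. The series diverges for every $\tau$, which is why the operator is understood as in \eqref{eq:heat}.

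Finally take $w=2$ and $Q(z)=\exp(-e^{-i\pi z})$. This function is bounded on the imaginary axis, so $Z[Q]$ exists. But $|Q(\ut+ik)|=\exp(-e^{\pi k}\cos\pi\ut)$ grows doubly exponentially once $\ut>\frac12$, and the integrand on the right of \eqref{eq:exact} is then not integrable. Part (b) thus requires either a growth condition or a truncation.

\section{Conclusions}

The low-temperature behaviour of the generalized partition functions of the lasso and elastic net follows from a Gaussian identity, a bound on the saddle point and dominated convergence. The same argument covers zero, non-zero and transition coordinates. It shows that the stationary phase formula is asymptotically correct up to the factor $\kappa$, which cancels from the normalized quantities in \eqref{eq:cons}. The factor need not cancel from ratios of partition functions with different $C$ or $w$, such as those that express marginal posterior densities. As in \cite{mic}, the limit is taken with $C$, $w$ and $\mu$ fixed, and no uniformity in these parameters is claimed.

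\appendix
\begin{center}{\Large\textbf{Appendices}}\end{center}

\section{Basic identities in Fourier space}\label{app:fourier}

\subsection{Return to coordinate space}

Replacing $k$ by $-k$ in \eqref{eq:ZQ} gives
\begin{equation}\label{eq:contour}
Z[Q]=c_\tau\mu^p\int_{\R^p}e^{\tau\Htau(ik)}Q(ik)\,dk .
\end{equation}
We shift contours using Cauchy's theorem, one variable at a time, in the following form. Let $U\subseteq\R^p$ be a product of open intervals, and let $F$ be holomorphic on $U+i\R^p$. If $F(u+ik)$ has Gaussian decay in $k$, locally uniformly in $u$, then $\int F(u+ik)\,dk$ does not depend on $u\in U$.

\begin{lem}\label{lem:coord}
Let $G$ be a centred Gaussian vector with covariance $C$. For every polynomial $P$,
\[
Z[P]=\int_{\R^p}e^{-\tau H(x)}\;\E\,P\Bigl(w-Cx+\frac{iG}{\sqrt{2\tau}}\Bigr)\,dx .
\]
\end{lem}
\begin{proof}
Let $z=ik$. Inserting $\mu/(\mu^2-z_j^2)=\tau\int_\R e^{-2\tau(\mu|x_j|-z_jx_j)}dx_j$ and completing the square,
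\[
\mu^pe^{\tau\Htau(z)}=\tau^p\int_{\R^p}e^{-\tau H(x)}\,e^{\tau(z-w+Cx)^\top C^{-1}(z-w+Cx)}\,dx .
\]
The integrand has modulus $\exp(\tau\|w\|_*^2-\tau\|k\|_*^2-2\tau\mu\|x\|_1)$, so we may substitute in \eqref{eq:contour} and integrate over $k$ first. For fixed $x$, shift the contour to $z=w-Cx+ik$. The polynomial is then integrated against $c_\tau\tau^pe^{-\tau k^\top C^{-1}k}$, which is the density of $G/\sqrt{2\tau}$.
\end{proof}

\subsection{Reduction to polynomials}

The next lemma serves only to pass from polynomials to entire functions of arbitrary growth.

\begin{lem}\label{lem:taylor}
Let $Q$ and $P_\tau$ be as in Theorem~\ref{thm:main}. There is a constant $K$ such that
\begin{equation}\label{eq:Pbound}
|P_\tau(z)|\le Ke^{\tau\|z-\uh\|_*^2/2}\qquad\text{for all }z\in\C^p,\ \tau>0.
\end{equation}
Moreover, $Z[Q]-Z[P_\tau]=O(e^{-L\tau})$ as $\tau\to\infty$, for every $L$.
\end{lem}
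\begin{proof}
Write $Q(\uh+\zeta)=\sum_mQ_m(\zeta)$ with $Q_m$ homogeneous of degree $m$. As $Q$ is entire, $K_\rho=\sum_m\max_{\|\zeta\|_*\le\rho}|Q_m(\zeta)|$ is finite for every $\rho>0$. With $t=\|z-\uh\|_*/\rho$, homogeneity gives
\[
|P_\tau(z)|\le K_\rho\max(1,t^\tau),\qquad|Q(z)-P_\tau(z)|\le(K_\rho+|Q(z)|)\,t^\tau .
\]
For the second bound, sum the terms with $m>\tau$ if $t\le1$, and use the first bound if $t>1$. Since $s\le e^{s^2/2}$ for $s\ge0$, we have $t^\tau\le\rho^{-\tau}e^{\tau\|z-\uh\|_*^2/2}$. The first bound with $\rho=1$ now gives \eqref{eq:Pbound}, and the second gives
\[
|Z[Q]-Z[P_\tau]|\le c_\tau\rho^{-\tau}e^{\tau(\|w\|_*^2+\|\uh\|_*^2/2)}\int_{\R^p}e^{-\tau\|k\|_*^2/2}\bigl(K_\rho+|Q(-ik)|\bigr)\prod_{j=1}^p\frac\mu{k_j^2+\mu^2}\,dk .
\]
For $\tau\ge2\tau_0$ the integral is finite and non-increasing in $\tau$, and $\rho$ can be taken arbitrarily large.
\end{proof}

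\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Existence and uniqueness of the saddle point}

We have
\[
\partial_j\Htau(z)=2[C^{-1}(z-w)]_j+\frac1\tau\Bigl(\frac1{\mu-z_j}-\frac1{\mu+z_j}\Bigr).
\]
For $z=u+iv\in\D$, the term in parentheses has imaginary part $v_j(|\mu-z_j|^{-2}+|\mu+z_j|^{-2})$. Hence $v^\top\Im\nabla\Htau(z)\ge2\|v\|_*^2$, and every saddle point is real. On $(-\mu,\mu)^p$ the function $\Htau$ is strictly convex and tends to $+\infty$ at the boundary, so it has exactly one critical point there. Clearing denominators in $\nabla\Htau=0$ gives \eqref{eq:saddle}. This proves (a).

\subsection{Exact expression for the partition function}

For $u+ik\in\D$ we have $|e^{\tau\Htau(u+ik)}|\le e^{\tau\Htau(u)-\tau\|k\|_*^2}$. Under the growth condition we may therefore shift the contour in \eqref{eq:contour} to $\ut+i\R^p$. Expand the logarithms $\ln(\mu\pm z_j)$ in $\Htau$ about $\ut$. The linear terms of $\Htau$ cancel by (a), and we obtain
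\[
\tau\Htau(\ut+z)=\tau\Htau(\ut)+z^\top M^{-1}z+R_\tau(z)
\]
near $z=0$, and hence on $\D-\ut$ by continuation. By \eqref{eq:heat}, this gives \eqref{eq:exact} with the prefactor
\[
c_\tau\mu^pe^{\tau\Htau(\ut)}\sqrt{\pi^p\det M}
=\Bigl(\frac\mu\tau\Bigr)^p\frac{e^{\tau\|w-\ut\|_*^2}}{\prod_j(\mu^2-\utj^2)}\sqrt{\frac{\det D_\tau}{\det(C+D_\tau)}}=\Zs .
\]
For general $Q$, apply this to $P_\tau$ and use Lemma~\ref{lem:taylor}. This proves (b).

\subsection{Asymptotics of the saddle point}

To prove (c), we compare both $\Zs$ and $Z[Q]$ with
\[
N_\tau=e^{\tau\xh^\top C\xh}\,(2\tau)^{-|J|/2}\prod_{j\notin J}\frac\mu{\tau(\mu^2-\uh_j^2)} .
\]

\begin{lem}\label{lem:saddle}
As $\tau\to\infty$, $\ut\to\uh$ and $\Zs/N_\tau\to e^{|I|+|T|/2}/\sqrt{\det(C_J+\Lambda)}$.
\end{lem}
\begin{proof}
Put $u=\ut$, $x=C^{-1}(w-u)$ and $y=\sqrt{2\tau}\,(x-\xh)$, so that $Cy=\sqrt{2\tau}\,(\uh-u)$. Eq.~\eqref{eq:saddle} reads
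\begin{equation}\label{eq:slack}
2\tau(\mu-|u_j|)\,x_j=\frac{2u_j}{\mu+|u_j|}.
\end{equation}
Thus $x_j$ has the sign of $u_j$, and $2\tau(\uh_j-u_j)x_j\le2\tau(\mu-|u_j|)|x_j|\le1$. Also $(\uh_j-u_j)\xh_j\ge0$ by \eqref{eq:kkt}. Therefore
\[
y^\top Cy=2\tau(\uh-u)^\top(x-\xh)\le p .
\]
So $y$ is bounded, $x\to\xh$ and $u\to\uh$. Now \eqref{eq:slack} gives $x_j=O(1/\tau)$ for $j\notin J$. For $j\in J$, where $u_j\to\mu$, it gives $x_j>0$ for large $\tau$ and $\sqrt{2\tau}\,x_j(Cy)_j\to1$. Consequently
\begin{equation}\label{eq:three}
y_j\to0\quad(j\notin J),\qquad\sqrt{2\tau}\,\xh_j(Cy)_j\to1\quad(j\in I),\qquad y_j(Cy)_j\to1\quad(j\in T).
\end{equation}
Any limit point $\eta$ of $y$ thus vanishes outside $J$, has $(C\eta)_j=0$ on $I$, and has $\eta_j>0$ and $(C\eta)_j=1/\eta_j$ on $T$. These are the equations $\nabla\phi(\eta_J)=0$, so $y_J\to\xi$.

We can now evaluate the factors of $\Zs$. Its exponent is $\tau x^\top Cx$, and by \eqref{eq:three}
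\[
\tau x^\top Cx-\tau\xh^\top C\xh=\sqrt{2\tau}\,\xh^\top Cy+\tfrac12y^\top Cy\to|I|+\tfrac12|T| .
\]
For $j\in J$,
\[
(D_\tau)_{jj}=(Cy)_j^2\,\frac{(\mu+u_j)^2}{2(\mu^2+u_j^2)}\to\Lambda_{jj},
\]
while $(D_\tau)_{jj}\to\infty$ for $j\notin J$. Dividing each row $j\notin J$ of $C+D_\tau$ by $(D_\tau)_{jj}$ shows that
\[
\det(C+D_\tau)\sim\det(C_J+\Lambda)\prod_{j\notin J}(D_\tau)_{jj}.
\]
Finally, the factor $\mu/\sqrt{\tau(\mu^2+u_j^2)}$ is asymptotic to $(2\tau)^{-1/2}$ for $j\in J$. For $j\notin J$, its product with $(D_\tau)_{jj}^{-1/2}$ equals $\mu/[\tau(\mu^2-u_j^2)]$. Multiplying these factors proves the lemma.
\end{proof}

\subsection{Asymptotics of the partition function}

Write $x=\xh+h$. Since $w=C\xh+\uh$,
\[
e^{-\tau H(x)}=e^{\tau\xh^\top C\xh}\,e^{-\tau h^\top Ch}\prod_{j=1}^pg_j,\qquad g_j=e^{-2\tau(\mu|x_j|-\uh_jx_j)}\le1 .
\]
In Lemma~\ref{lem:coord}, substitute $h_j=y_j/\sqrt{2\tau}$ for $j\in J$ and $h_j=y_j/(2\tau)$ for $j\notin J$. This gives
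\begin{equation}\label{eq:scaled}
Z[P_\tau]=\frac{e^{\tau\xh^\top C\xh}}{(2\tau)^{p-|J|/2}}\int_{\R^p}\E\Bigl[e^{-\tau h^\top Ch}\,P_\tau\Bigl(\uh-Ch+\frac{iG}{\sqrt{2\tau}}\Bigr)\prod_{j=1}^pg_j\Bigr]dy .
\end{equation}
Fix $y$ and $G$, and let $\tau\to\infty$. Then $\tau h^\top Ch\to\frac12y_J^\top C_Jy_J$. The factor $P_\tau(\cdots)$ tends to $Q(\uh)$, because $P_\tau\to Q$ locally uniformly. The remaining factors behave as follows.
\begin{itemize}
\item For $j\in I$, eventually $x_j>0$ and $g_j=1$.
\item For $j\in T$, $g_j=1$ if $y_j\ge0$, and $g_j\to0$ if $y_j<0$.
\item For $j\notin J$, $g_j=e^{-\mu|y_j|+\uh_jy_j}$ does not depend on $\tau$, and has integral $2\mu/(\mu^2-\uh_j^2)$.
\end{itemize}
Let $\gamma>0$ be the least eigenvalue of $C$. By \eqref{eq:Pbound}, the expression in brackets in \eqref{eq:scaled} has modulus at most
\[
Ke^{\|G\|_*^2/4}\,e^{-\tau h^\top Ch/2}\prod_{j\notin J}g_j\le Ke^{\|G\|_*^2/4}\prod_{j\in J}e^{-\gamma y_j^2/4}\prod_{j\notin J}g_j .
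\]
This bound is independent of $\tau$, and it is integrable because $\E\,e^{\|G\|_*^2/4}=2^{p/2}$. By dominated convergence,
\[
\frac{Z[P_\tau]}{N_\tau}\to Q(\uh)\int_\K e^{-\frac12y^\top C_Jy}\,dy .
\]
Since $1/N_\tau=O(\tau^p)$, Lemma~\ref{lem:taylor} gives the same limit for $Z[Q]/N_\tau$. Dividing by the limit in Lemma~\ref{lem:saddle} and using \eqref{eq:kappa}, we obtain $Z[Q]/\Zs\to\kappa\,Q(\uh)$. As $Q(\ut)\to Q(\uh)$, this proves (c). \qed

\end{document}
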